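\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\st}{\mathsf{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{\LARGE\bfseries Variance-Aware Finite-Sample Guarantees for Markovian Stochastic Approximation, Q-Learning, and TD-Learning Variants}
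\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies stochastic approximation (SA) with a contractive mean operator and Markovian noise, in the setting of Chen, Maguluri, Shakkottai, and Shanmugam (2021). Known mean-square bounds in a general norm multiply a mixing constant, the worst-case size of the noise, and the cost of smoothing the norm. For the same algorithm and any norm, we prove moment bounds in which the Markovian noise enters the leading term only through a Gaussian vector built from its long-run covariance. For a sup-norm contraction with factor $\beta$ at Lipschitz distance $\Delta$ from a linear map, the known factor $(1-\beta)^{-2}$ improves to $(1-\beta+\Delta)(1-\beta)^{-2}$, which we show is optimal for every $\Delta$. As a consequence, $n$-step TD and TD$(\lambda)$ reach a small sup-norm error $\epsilon$ from $\mathcal{O}(\log|\cS|/(\cK_{\min}(1-\gamma)^3\epsilon^2))$ samples of one trajectory, for every $n$ and $\lambda$, where $\cK_{\min}$ is the least stationary probability. A similar bound holds for V-trace. The same theorem gives the tight rate of $Q$-learning with no $\log(1/\epsilon)$ factor.
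\end{abstract}

\section{Introduction}

Value-based reinforcement learning (RL) algorithms estimate the solution of a Bellman equation from a single trajectory. Each step changes only a few entries of the estimate, and a Markov chain decides which ones. Chen, Maguluri, Shakkottai, and Shanmugam \cite{CMSS} showed that $Q$-learning, V-trace, $n$-step TD, and TD$(\lambda)$ can all be analyzed through one Markovian stochastic approximation (SA) recursion whose mean operator is a contraction. For a sup-norm contraction on $\R^d$ with factor $\beta$, their main theorem bounds the mean-square error by a decaying initial error plus a term of order
\begin{equation}\label{eq:old}
\alpha_k\, t(\alpha_k)\,\frac{\log d}{(1-\beta)^2}\times(\text{worst-case size of the noise})^2,
\end{equation}
where $\alpha_k$ is the stepsize and $t(\alpha_k)$ is the mixing time at precision $\alpha_k$.

This generality is costly. For $Q$-learning, \eqref{eq:old} gives a sample complexity that is cubic in the inverse of the least visitation probability, whereas the true dependence is linear. Later general theorems remove the logarithm hidden in $t(\alpha_k)$ but keep the product form of \eqref{eq:old}. Tight rates have been found only by arguments designed for particular one-step algorithms. We prove a general theorem that does not have this loss.

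\subsection{Main Contributions}

\paragraph{Finite-Sample Bounds for Markovian SA.} We bound the moments of the error under the assumptions of \cite{CMSS}, in any norm (Theorem \ref{thm:main}). The leading term depends on the Markovian noise only through its long-run covariance $\Sigma$. The mixing time and the worst-case size of that noise move to an explicit term of order $\alpha_k^2$. In the sup norm, without extraneous noise, \eqref{eq:old} becomes
\begin{equation}\label{eq:new}
\alpha_k\,\frac{(1-\beta+\Delta)\log d}{(1-\beta)^2}\,\max_i\Sigma_{ii}+\mathcal{O}(\alpha_k^2),
\end{equation}
where $\Delta\in[0,\beta]$ measures the nonlinearity of the mean operator. We prove a matching lower bound for all $\beta$ and $\Delta$.

\paragraph{Finite-Sample Bounds for $Q$-Learning.} Let $\sH=1/(1-\gamma)$ be the effective horizon and $N_{\min}$ the least state-action visitation probability. For small $\epsilon$, the general theorem gives the sample complexity $\mathcal{O}(\sH^4\log(\sH/N_{\min})/(N_{\min}\epsilon^2))$, in place of $\tilde{\mathcal{O}}(\sH^5/(N_{\min}^3\epsilon^2))$ in \cite{CMSS}. The polynomial order is known \cite{Li}. The new points are that a general SA theorem yields it, and that no $\log(1/\epsilon)$ factor remains.

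\paragraph{Finite-Sample Bounds for V-Trace.} Let $\cK_{\min}$ be the least state visitation probability. We improve the dependence $\sH^5\cK_{\min}^{-3}$ of \cite{CMSS} to $\sH^3\cK_{\min}^{-1}$. The best later bound we know for multi-step off-policy TD has the form $\sH^4\cK_{\min}^{-2}$ \cite{CMSSoff}.

\paragraph{Finite-Sample Bounds for $n$-Step TD and TD$(\lambda)$.} For small $\epsilon$, both algorithms need $\mathcal{O}(\sH^3\log|\cS|/(\cK_{\min}\epsilon^2))$ samples, with a constant independent of $n$ and $\lambda$. To our knowledge, this order was previously known only for one-step TD \cite{PengTD}.

\subsection{Motivation and Technical Approach}

\subsubsection{Illustration via Q-Learning}
The mean operator of $Q$-learning is $\bar F(Q)=(I-N)Q+N\mathcal{H}(Q)$, where $N$ is the diagonal matrix of visitation probabilities and $\mathcal{H}$ is the Bellman optimality operator. Its contraction gap $N_{\min}(1-\gamma)$ is small because some coordinates are rarely visited. However, a rarely visited coordinate also receives little noise, and its row of $\bar F$ is nearly linear. A bound that uses only the contraction gap and the largest value of the noise cannot benefit from either fact.

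\subsubsection{Filtering the Noise}
We pass the noise through a linear recursion, which we call a filter, and subtract the output from the error. The filter is used only in the analysis, and its matrix can be chosen to absorb the linear part of $\bar F$. Its output is a sum of noise terms with deterministic weights, so true variances control its size. The rest of the error satisfies a drift inequality along every sample path, so the norm does not need to be smoothed.

\subsection{Related Literature}

Work on specific RL algorithms is discussed in Section \ref{sec:RL}. Here we consider general SA.

The closest results are the main theorem of \cite{CMSS} and its refinement by Haque and Maguluri \cite{HM}; see also the survey \cite{survey}. The refinement uses the Poisson equation to remove the factor $\log(1/\alpha_k)$. It also covers periodic chains and unbounded noise, which we do not. Its leading coefficient is still a product of worst-case noise bounds, a bound on the Poisson solution, and the constants of a smoothed norm. Tail bounds under Markovian noise are given in \cite{AMZ}.

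Subtracting an averaged noise sequence is an old idea \cite{Tsitsiklis,Wainwright,QW,BC}. Chandak \cite{Chandak} recently used it for arbitrary norms and martingale noise, and recovered the factor $\log d/(1-\beta)^2$ of \eqref{eq:old}. That construction is the case $G=0$ of our filter. The improvement here comes from choosing the filter matrix freely, measuring its output in a second norm, and tracking the sensitivity of the noise direction by direction.

Leading terms governed by the long-run covariance are known for linear SA in the Euclidean norm \cite{MPWB,DMNS}, where an expansion around a linear recursion goes back to \cite{AMP}. They also follow from Gaussian approximation results such as \cite{KS}, with problem-dependent remainders. Mou et al.\ \cite{MKWBJ} obtain Gaussian-complexity bounds in Banach spaces for a different, variance-reduced algorithm with i.i.d.\ samples. Our theorem concerns the original recursion, allows nonsmooth operators and Markovian noise, and has an explicit remainder.

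\section{Markovian Stochastic Approximation}

Throughout, $C$ denotes a numerical constant that may change from line to line. For a real random variable $X$, we write $[X]_r=(\E|X|^r)^{1/r}$.

\subsection{Problem Setting}

Let $\|\cdot\|_c$ be a norm on $\R^d$ with dual norm $\|\cdot\|_*$. Let $\{Y_k\}$ be a Markov chain on a finite set $\mathcal{Y}$, with kernel $P$, stationary distribution $\mu$, and any initial law. Given $F:\R^d\times\mathcal{Y}\to\R^d$ and a deterministic $x_0$, consider
\begin{equation}\label{eq:sa}
x_{k+1}=x_k+\alpha_k\big(F(x_k,Y_k)-x_k+w_k\big).
\end{equation}
Set $\bar F(x)=\E_{Y\sim\mu}F(x,Y)$. Let $\cF_k$ be generated by $x_k$ and $\{(x_i,Y_i,w_i)\}_{i<k}$, and let $\cG_k$ be generated by $\cF_k$ and $Y_k$. The following assumptions are those of \cite{CMSS}. We state explicitly the Markov property that is implicit in their conditioning argument.

\begin{assumption}\label{as:1}
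For each $y$, the map $F(\cdot,y)$ is $A_1$-Lipschitz in $\|\cdot\|_c$, and $\|F(0,y)\|_c\le B_1$.
\end{assumption}
\begin{assumption}
The map $\bar F$ is a $\beta$-contraction in $\|\cdot\|_c$, where $\beta\in(0,1)$. Its fixed point is $x^*$.
\end{assumption}
\begin{assumption}
Given $\cG_k$, the law of $Y_{k+1}$ is $P(Y_k,\cdot)$. The distance $d_{\rm TV}(k)=\max_y\|P^k(y,\cdot)-\mu\|_{\rm TV}$ tends to zero geometrically.
\end{assumption}
\begin{assumption}\label{as:4}
For all $k$, $\E[w_k\mid\cF_k]=0$ and $\|w_k\|_c\le A_2\|x_k\|_c+B_2$.
\end{assumption}

Let $t(\varepsilon)=\min\{k\ge1:d_{\rm TV}(k)\le\varepsilon\}$ and $\tmix=t(1/4)$. Then $d_{\rm TV}(k)\le2^{-\lfloor k/\tmix\rfloor}$ \cite[Section 4.5]{LP}. Write
\begin{gather*}
e_k=x_k-x^*,\qquad \st_k=\sum_{j<k}\alpha_j,\qquad A=A_1+A_2+1,\qquad \xi^*(y)=F(x^*,y)-x^*,\\
\sigma_w=A_2\|x^*\|_c+B_2,\qquad \sigma=\max_y\|\xi^*(y)\|_c+\sigma_w,\qquad
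\Sigma=\lim_{n\to\infty}\frac1n\operatorname{Cov}_\mu\Big(\sum_{k<n}\xi^*(Y_k)\Big).
\end{gather*}
The number $\sigma$ is at most $A\|x^*\|_c+B_1+B_2$, the size of the noise used in \eqref{eq:old}.

\begin{definition}\label{def:filter}
A \emph{filter} consists of a $d\times d$ matrix $G$, a finite set $T\subset\R^d$, and numbers $\delta\in(0,1/2]$ and $R\in[0,1]$. With $\|z\|_T=\max_{u\in T}|\langle u,z\rangle|$, we require for all $v,z\in\R^d$ that $\|z\|_c\le\|z\|_T$, that $\|Gz\|_c\le(1-2\delta)\|z\|_c$, and that
\begin{equation}\label{eq:filter}
\|\bar F(x^*+v+z)-x^*-Gz\|_c\le(1-\delta)\|v\|_c+R\,(\|z\|_T-\|v\|_c)_+ .
\end{equation}
\end{definition}

This is not an additional assumption. Every contraction has filters, and Corollary \ref{co:main} uses explicit ones.

Fix a filter and put $J=I-G$. Let $a(u,y)$ be the Lipschitz constant, with respect to $\|\cdot\|_c$, of the function $x\mapsto\langle u,F(x,y)-x\rangle$. Define the seminorm
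\[
\bar a(u)=\E_{Y\sim\mu}\,a(u,Y)+\|J^\top u\|_*+A_2\|u\|_*
\]
and the constants
\[
\Gamma=\max_{u\in T}\|u\|_*,\qquad
\Lambda=\max_{u\in T}\sum_{i\ge0}\frac{\bar a((G^\top)^iu)}{(1-\delta)^{i+1}},\qquad
\Lambda_0=\max_{u\in T}\sum_{i\ge0}\frac{\|(G^\top)^iu\|_*}{(1-\delta)^{i+1}}.
\]
We always have $\Lambda_0\le\Gamma/\delta$ and $\Lambda\le3A\Lambda_0$. For asynchronous algorithms $\Lambda$ is much smaller, because $a(u,y)$ involves only the coordinates of $u$ that $y$ updates.

\begin{condition}\label{con:step}
Let $c_0>0$ be the numerical constant fixed in Appendix \ref{ap:main}. Given $p\ge\max\{2,\log(R/\delta)\}$, put $q=\max\{p,\log|T|\}$ and take an integer $\tau\ge t(c_0\delta/(A\Gamma))$. The stepsizes are positive and satisfy:
\begin{enumerate}[(1)]
\item $0\le 1/\alpha_{k+1}-1/\alpha_k\le\zeta$ for all $k$, for some $\zeta\in[0,\delta/2]$;
\item $\alpha_0\tau qA\Gamma\Lambda\le c_0$.
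\end{enumerate}
\end{condition}

Part (1) holds for $\alpha_k=\alpha/(k+h)^\iota$ with $\iota\in[0,1]$ whenever $\iota h^{\iota-1}\le\alpha\delta/2$. Constant, polynomial, and linear stepsizes are therefore all covered.

Finally, define
\begin{equation}\label{eq:Xi}
\Xi=\alpha_0\sum_{i\ge0}\frac{(I-\alpha_0J)^i\,\Sigma\,(I-\alpha_0J^\top)^i}{(1-\alpha_0\zeta)^{i+1}},
\quad\text{which solves}\quad J\Xi+\Xi J^\top-\alpha_0J\Xi J^\top-\zeta\Xi=\Sigma .
\end{equation}
For $Z\sim\mathcal{N}(0,\Xi)$, let $\sg_r=[\,\|Z\|_T]_r$. Since $|T|^{1/q}\le e$,
\begin{equation}\label{eq:gq}
\sg_p^2\le\sg_q^2\le e^2q\max_{u\in T}u^\top\Xi u .
\end{equation}

\subsection{Finite-Sample Convergence Guarantees}

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:1}--\ref{as:4} hold, and that Condition \ref{con:step} holds for some filter. Then for all $k\ge0$,
\[
[\,\|e_k\|_c]_p\le C\Big\{e^{-\delta\st_k/2}\|e_0\|_c
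+\sqrt{\alpha_k}\,\big(\sg_p+\sigma_w\sqrt{q\Gamma\Lambda_0}\big)
+\alpha_k\big(\tau\sigma(q\Gamma+\Lambda)+\sg_q\sqrt{\tau qA\Gamma\Lambda}\big)\Big\}.
\]
The bound remains true if $w_k$ in \eqref{eq:sa} is replaced by $w_k+b_k$, where $\|b_k\|_c\le c_0(\delta/\Gamma)\|e_k\|_c$.
\end{theorem}

\begin{remark}
The integer $\tau$ does not depend on $k$, so no $\log k$ factor appears. By Markov's inequality, the error exceeds $e$ times the bound with probability at most $e^{-p}$.
\end{remark}

We next give a form of the theorem in which the filter has been chosen. Let $T_0$ be a finite set with $\|\cdot\|_c\le\|\cdot\|_{T_0}\le2\|\cdot\|_c$. Twice a $1/2$-net of the dual unit sphere is such a set, with $|T_0|\le5^d$. For the sup norm, the standard basis gives $|T_0|=d$. Let $\Delta\in[0,\beta]$ be such that $\bar F-G_0$ is $\Delta$-Lipschitz for some matrix $G_0$ of operator norm at most one, and set
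\[
\Theta=\frac{1-\beta+\Delta}{(1-\beta)^2}.
\]
The choice $G_0=0$, $\Delta=\beta$ is always available.

\begin{corollary}\label{co:main}
There is a numerical constant $c_1>0$ with the following property. Let $q=\max\{2,\log|T_0|\}$ and $\tau=t(c_1(1-\beta)^2/A)$. Suppose that Assumptions \ref{as:1}--\ref{as:4} hold, that Condition \ref{con:step} (1) holds with $\delta=(1-\beta)/2$, and that $\alpha_0\tau qA^2\Theta\le c_1$. Then for all $k\ge0$,
\[
\E\|e_k\|_c^2\le Ce^{-(1-\beta)\st_k/2}\|e_0\|_c^2+C\alpha_k\big(\mathsf{V}+q\Theta\sigma_w^2\big)+C(\alpha_k\tau qA\Theta\sigma)^2
\]
in each of the following cases.
\begin{enumerate}[(1)]
\item The norm is arbitrary, $\Delta=\beta$, and $\mathsf{V}=\E\|W\|_c^2/(1-\beta)^2$, where $W\sim\mathcal{N}(0,\Sigma)$.
\item The norm is arbitrary, $\bar F$ is affine with linear part $G$, $\Delta=0$, and $\mathsf{V}=\E\|Z\|_c^2$, where $Z\sim\mathcal{N}(0,\Xi)$.
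\item The norm is $\|\cdot\|_\infty$, and $\mathsf{V}=q\Theta\max_i\Sigma_{ii}$ with $q=\max\{2,\log d\}$.
\end{enumerate}
\end{corollary}

In cases (1) and (2), $\mathsf{V}$ contains no mixing time and no constant depending on the norm or the dimension. In case (2) with a constant stepsize $\alpha$, $\alpha\mathsf{V}$ is exactly the stationary mean-square error of the same linear recursion driven by i.i.d.\ $\mathcal{N}(0,\Sigma)$ noise.

Case (3) implies \eqref{eq:old}. Indeed, suppose that $\alpha_0t(\alpha_0)qA^2\le c_1(1-\beta)^2$, which is the stepsize restriction of \cite{CMSS} up to a numerical constant. Then $\tau\le t(\alpha_0)\le t(\alpha_k)$, and our restriction on $\alpha_0$ holds. Moreover, $\Sigma_{ii}\le8\tmix\sigma^2$ by \eqref{eq:poisson} below, and the last term of the corollary is at most $C\alpha_k\tau q\Theta\sigma^2$.

The other norm for which \cite{CMSS} evaluates its constants is the Euclidean norm. There, a direct Poisson-equation argument in the style of \cite{HM} gives the analogous improvement.

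\begin{proposition}\label{prop:euclid}
Let $\|\cdot\|_c=\|\cdot\|_2$. Suppose that Assumptions \ref{as:1}--\ref{as:4} hold, that Condition \ref{con:step} (1) holds with $\delta=(1-\beta)/2$, and that $\alpha_0\tmix A^2\le c_2(1-\beta)$ for a small numerical constant $c_2$. Then
\[
\E\|e_k\|_2^2\le Ce^{-(1-\beta)\st_k}\|e_0\|_2^2+C\alpha_k\frac{\tr\Sigma+\sigma_w^2}{1-\beta}+C\Big(\frac{\alpha_k\tmix A\sigma}{1-\beta}\Big)^2 .
\]
\end{proposition}

The last two terms are at most $C\alpha_k\tmix\sigma^2/(1-\beta)$, so this implies the Euclidean bound of \cite{CMSS}. The comparison has two limits. For other smooth norms, the bound of \cite{CMSS} can have a better power of $1-\beta$ or a milder stepsize restriction than Corollary \ref{co:main}. Also, we do not treat linear stepsizes with $\alpha<4/(1-\beta)$.

The leading term in \eqref{eq:new} cannot be improved.

\begin{proposition}\label{prop:lower}
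Let $0\le\Delta\le\beta<1$, let $\{Y_k\}$ be stationary, and let $f:\mathcal{Y}\to\R^d$ have mean zero and long-run covariance $\Sigma_f$. On $\R^{2d}$, define
\[
F(x,y)=(\beta-\Delta)x+\Delta\big(\max_ix_i\big)\one+(f(y),-f(y)).
\]
Then $\bar F$ is a sup-norm $\beta$-contraction with $x^*=0$, and $\bar F-(\beta-\Delta)I$ is $\Delta$-Lipschitz. With $x_0=0$, $w_k=0$, $\alpha_k=\alpha$, and $W\sim\mathcal{N}(0,\Sigma_f)$,
\[
\liminf_{\alpha\to0}\ \liminf_{k\to\infty}\ \frac{\E\|e_k\|_\infty^2}{\alpha}\ge\frac{\Theta}{2}\big(\E\|W\|_\infty\big)^2 .
\]
\end{proposition}

When $\Sigma_f$ is a multiple of the identity, the right side has order $\Theta\log(2d)\max_i\Sigma_{ii}$. The mechanism is the bias of order $\sqrt\alpha$ caused by a nonsmooth operator, which was identified in \cite{Li,ZHCX}. The last three results are proved in Appendix \ref{ap:cons}.

\subsection{Outline of the Proof}

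\subsubsection{Separating the Noise from the Nonlinearity}
Write $\xi(x,y)=F(x,y)-\bar F(x)$, and define the filtered noise by
\begin{equation}\label{eq:z}
z_0=0,\qquad z_{k+1}=(I-\alpha_kJ)z_k+\alpha_k\big(\xi(x_k,Y_k)+w_k+b_k\big).
\end{equation}
The noise cancels in the recursion for $e_k-z_k$. Inequality \eqref{eq:filter} then bounds the moments of $\|e_k\|_c$ by those of $\|z_j\|_T$, $j\le k$, with only a numerical loss.

\subsubsection{Handling the Markovian Noise}
We split $\xi(x_k,Y_k)$ into $\xi^*(Y_k)$ and a part proportional to the error. For the first part, we prove a Bernstein inequality with the exact long-run variance. Generic chaining turns this into the term $\sg_p$. For the second part, we condition $\tau$ steps into the past, as in \cite{SY,CMSS}, but keep the averaged sensitivity $\bar a$ in place of a Lipschitz constant. This part is then a small multiple of the error and can be absorbed. The details are in Appendix \ref{ap:main}.

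\section{Finite-Sample Guarantees of Reinforcement Learning Algorithms}\label{sec:RL}

Consider a finite Markov decision process with states $\cS$, actions $\mathcal{A}$, transition matrices $P_a$, rewards $\mathcal{R}(s,a)\in[0,1]$, and discount factor $\gamma\in(0,1)$. Let $\sH=1/(1-\gamma)$. A behavior policy $\pi_b$ generates a trajectory $\{(S_k,A_k)\}$. We write $V_\pi$ for the value function of a policy $\pi$, and $\one_s$ for a standard basis vector.

\begin{assumption}\label{as:RL}
The chain $\{S_k\}$ is irreducible and aperiodic.
\end{assumption}

Let $\kappa$ be its stationary distribution, $\cK=\operatorname{diag}(\kappa)$, and $\cK_{\min}=\min_s\kappa(s)$. Let $t_S$ be its mixing time at precision $1/4$.

We use the stepsizes $\alpha_k=2/(\delta(k+h))$ and take $p=q$. Condition \ref{con:step} then holds with $\zeta=\delta/2$ if $h\ge2\tau qA\Gamma\Lambda/(c_0\delta)$. In that case $e^{-\delta\st_k/2}\le h/(k+h)=\alpha_k/\alpha_0$. Since $\Gamma,\Lambda\ge1$ by \eqref{eq:basic} below, Theorem \ref{thm:main} gives
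\begin{equation}\label{eq:linear}
[\,\|e_k\|_c]_q\le C\,\frac{\sg_q+\sigma_w\sqrt{q\Gamma\Lambda_0}}{\sqrt{\delta(k+h)}}+C\,\frac{h}{k+h}\Big(\|e_0\|_c+\frac{\sigma}{A}\Big).
\end{equation}
It remains to find a good filter for each algorithm.

\subsection{Off-Policy Control: Q-Learning}

The $Q$-learning update is
\[
Q_{k+1}=Q_k+\alpha_k\one_{(S_k,A_k)}\Big(\mathcal{R}(S_k,A_k)+\gamma\max_aQ_k(S_{k+1},a)-Q_k(S_k,A_k)\Big).
\]
This is \eqref{eq:sa} with $Y_k=(S_k,A_k,S_{k+1})$ and $w_k=0$. Let $N$ be diagonal with entries $N(s,a)=\kappa(s)\pi_b(a|s)$, and suppose that its least entry $N_{\min}$ is positive. Then $\bar F(Q)=(I-N)Q+N\mathcal{H}(Q)$, and the fixed point is the optimal $Q$-function $Q^*$ \cite[Section 3.1]{CMSS}.

\subsubsection{Properties of the Q-Learning Algorithm}
We use a weighted sup norm in which the Bellman operator contracts faster at the state-action pairs with larger noise. It is constructed in Appendix \ref{ap:Q}.

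\begin{proposition}\label{prop:Q}
There is a norm with $\frac14\|\cdot\|_\infty\le\|\cdot\|_c\le\frac12\|\cdot\|_\infty$ in which Assumptions \ref{as:1}--\ref{as:4} hold with $A=3$, $\sigma\le\sH$, and $\sigma_w=0$. In this norm there is a filter with $G=I-N$, $|T|=|\cS||\mathcal{A}|$, $\delta=N_{\min}/(8\sH)$, and $R=1$. It satisfies $\Gamma\le8\sH$, $\Lambda\le48\sH$ and, when $\alpha_0\le1/2$, $\max_{u\in T}u^\top\Xi u\le4\sH^3$.
\end{proposition}

\subsubsection{Finite-Sample Bounds of Q-Learning}
\begin{theorem}\label{thm:Q}
Suppose that Assumption \ref{as:RL} holds, $N_{\min}>0$, and $\|Q_0\|_\infty\le\sH$. Let $q\ge\log(8\sH/N_{\min})$ and $\tau_Q=t_S\log(8\sH/N_{\min})$. Take $\alpha_k=16\sH/(N_{\min}(k+h))$ with $h\ge Cq\tau_Q\sH^3/N_{\min}$. Then for all $k\ge0$,
\[
[\,\|Q_k-Q^*\|_\infty]_q\le C\sqrt{\frac{q\sH^4}{N_{\min}(k+h)}}+C\frac{h\sH}{k+h}.
\]
\end{theorem}

With the least admissible $q$ and $h$, a root-mean-square error $\epsilon\le\sH$ is reached after
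\[
\mathcal{O}\Big(\frac{\log(8\sH/N_{\min})}{N_{\min}(1-\gamma)^4\epsilon^2}\,(1+\tau_Q\epsilon)\Big)\quad\text{samples.}
\]

\subsubsection{Related Literature on Q-Learning}
Li et al.\ \cite{Li} proved the order $\sH^4/(N_{\min}\epsilon^2)$ up to logarithms, and showed that $Q$-learning cannot do better. Peng \cite{PengQ} obtained it with two logarithmic factors, both growing with $1/\epsilon$, and an additive hitting-time term. For $\epsilon\le1/\tau_Q$, our bound has a single logarithm, which does not depend on $\epsilon$. At coarse accuracy, the lower-order terms of those papers are better than ours.

\subsection{Off-Policy Prediction: V-Trace}

Let $\pi$ be a target policy such that $\pi_b(a|s)>0$ whenever $\pi(a|s)>0$. Given $\bar\rho\ge\bar c\ge1$, define the truncated ratios $c=\min(\bar c,\pi/\pi_b)$ and $\rho=\min(\bar\rho,\pi/\pi_b)$. Write $\mathrm{TD}_j(V)=\mathcal{R}(S_j,A_j)+\gamma V(S_{j+1})-V(S_j)$. The $n$-step V-trace update \cite{Espeholt} is
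\[
V_{k+1}=V_k+\alpha_k\one_{S_k}\sum_{i=0}^{n-1}\gamma^i\Big(\prod_{j=k}^{k+i-1}c(S_j,A_j)\Big)\rho(S_{k+i},A_{k+i})\,\mathrm{TD}_{k+i}(V_k).
\]
This is \eqref{eq:sa} with $Y_k=(S_k,A_k,\dots,S_{k+n})$ and $w_k=0$.

\subsubsection{Properties of the V-Trace Algorithm}
Let $D$ be diagonal with entries $D(s)=\sum_a\pi_b(a|s)\rho(s,a)$, and let $D_{\min}$ be the least of them. Define the policy $\pi_{\bar\rho}(a|s)=\pi_b(a|s)\rho(s,a)/D(s)$, with transition matrix $P_{\pi_{\bar\rho}}$. Let $P_c(s,s')=\sum_a\pi_b(a|s)c(s,a)P_a(s,s')$, and let $c_{\min}$ be its least row sum. It is proved in \cite[Section 3.2 and Appendix C]{CMSS} that $\bar F$ is affine, that its fixed point is $V_{\pi_{\bar\rho}}$, and that its linear part
\begin{equation}\label{eq:G}
G=I-\cK\,\Pi\, D(I-\gamma P_{\pi_{\bar\rho}}),\qquad \Pi=\sum_{i<n}(\gamma P_c)^i,
\end{equation}
has nonnegative entries. Set
\[
\eta_+=\sum_{i<n}(\gamma\bar c)^i,\qquad \eta_-=\sum_{i<n}(\gamma c_{\min})^i,\qquad
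\chi=\frac{\bar\rho\,\eta_+}{D_{\min}\eta_-},\qquad \delta=\frac{\cK_{\min}D_{\min}\eta_-}{4\sH}.
\]

\begin{proposition}\label{prop:V}
In the sup norm, Assumptions \ref{as:1}--\ref{as:4} hold with $A=4\bar\rho\eta_+$ and $\sigma\le\bar\rho\eta_+\sH$. The matrix $G$, the standard basis $T$, the above $\delta$, and $R=0$ form a filter. It satisfies $\Gamma=1$, $\Lambda\le16\chi\sH$ and, when $\alpha_0\le1/2$, $\max_s\Xi_{ss}\le4\bar\rho\eta_+\sH^2$.
\end{proposition}

\subsubsection{Finite-Sample Bounds of V-Trace}
\begin{theorem}\label{thm:V}
Suppose that Assumption \ref{as:RL} holds and $\|V_0\|_\infty\le\sH$. Let $q\ge\max\{2,\log|\cS|\}$ and $\tau_V=n+t_S\log(2\chi\sH/\cK_{\min})$. Take $\alpha_k=2/(\delta(k+h))$ with $h\ge Cq\tau_V\chi^2\sH^2/\cK_{\min}$. Then for all $k\ge0$,
\[
[\,\|V_k-V_{\pi_{\bar\rho}}\|_\infty]_q\le C\sqrt{\frac{q\chi\sH^3}{\cK_{\min}(k+h)}}+C\frac{h\sH}{k+h}.
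\]
\end{theorem}

The proofs are in Appendix \ref{ap:V}. The sample complexity for a root-mean-square error $\epsilon\le\sH$ is
\begin{equation}\label{eq:scV}
\mathcal{O}\Big(\frac{\chi\log(2|\cS|)}{\cK_{\min}(1-\gamma)^3\epsilon^2}\,(1+\chi\tau_V\epsilon)\Big).
\end{equation}

\subsubsection{Related Literature on V-Trace}
For $D_{\min}=1$, the bound of \cite{CMSS} is $\tilde{\mathcal{O}}(n\bar\rho^2\eta_+^2\sH^5/(\eta_-^3\cK_{\min}^3\epsilon^2))$. The leading term of \eqref{eq:scV} is smaller by a factor of at least $\bar\rho\sH^2/\cK_{\min}^2$. For the state-action analogues of V-trace, \cite{CMSSoff} uses weighted $\ell_p$ contractions. The resulting bound is quartic in the horizon, quadratic in the inverse visitation probability and the importance ratios, and proportional to the mixing time.

\subsection{On-Policy Prediction: $n$-Step TD and TD$(\lambda)$}

Now let $\pi_b=\pi$. The $n$-step TD algorithm is V-trace with $\bar c=\bar\rho=1$. For $\lambda\in(0,1)$, the TD$(\lambda)$ update is
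\[
V_{k+1}=V_k+\alpha_k\,\mathrm{TD}_k(V_k)\sum_{i=0}^k(\gamma\lambda)^i\one_{S_{k-i}}.
\]

\subsubsection{Finite-Sample Bounds of $n$-Step TD and TD$(\lambda)$}
\begin{theorem}\label{thm:TD}
Suppose that Assumption \ref{as:RL} holds, $\|V_0\|_\infty\le\sH$, and $q\ge\max\{2,\log|\cS|\}$. Define
\begin{align*}
\eta&=\frac{1-\gamma^n}{1-\gamma},&\tau_{\rm TD}&=n+t_S\log\frac{2\sH}{\cK_{\min}}&&\text{for $n$-step TD},\\
\eta&=\frac1{1-\gamma\lambda},&\tau_{\rm TD}&=(\eta+t_S)\log\frac{2\sH}{\cK_{\min}}&&\text{for TD$(\lambda)$}.
\end{align*}
Take $\alpha_k=8\sH/(\eta\cK_{\min}(k+h))$ with $h\ge Cq\tau_{\rm TD}\sH^2/\cK_{\min}$. Then for all $k\ge0$,
\[
[\,\|V_k-V_\pi\|_\infty]_q\le C\sqrt{\frac{q\sH^3}{\cK_{\min}(k+h)}}+C\frac{h\sH}{k+h}.
\]
\end{theorem}

The proof is in Appendix \ref{ap:TD}. The sample complexity is \eqref{eq:scV} with $\chi=1$ and $\tau_V$ replaced by $\tau_{\rm TD}$.

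\subsubsection{Related Literature on $n$-Step TD and TD$(\lambda)$}
Peng \cite{PengTD} proved the order $\bar\rho\sH^3/(\cK_{\min}\epsilon^2)$, up to logarithms, for one-step TD with untruncated ratios bounded by $\bar\rho$. That paper also gives a matching minimax lower bound over the model classes it considers, and its lower-order term is better than ours. Theorem \ref{thm:TD} extends the on-policy rate to every $n$ and $\lambda$.

The Euclidean bounds of \cite{CMSS} display a trade-off in the amount of bootstrapping, for example through the factor $n/(1-\gamma^n)^2$. In our sup-norm bounds, $n$ and $\lambda$ affect only the lower-order term. This is a statement about the worst-case order; on a given model, the choice of $n$ or $\lambda$ can still matter.

\section{Conclusion}

We have shown that the leading error of contractive Markovian SA can be bounded, in any norm, through the long-run covariance of the noise. In the sup norm, we determined how it depends on the contraction factor and on the nonlinearity of the mean operator. One theorem then gives the tight leading order for $Q$-learning and new rates for the multi-step TD algorithms. It remains open whether the lower-order term for the multi-step algorithms can be made independent of $\epsilon$, as it can for the one-step algorithms.

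\begin{center}{\LARGE\bfseries Appendices}\end{center}
\appendix

\section{Proof of Theorem \ref{thm:main}}\label{ap:main}

We take $c_0\le1/8$ and fix its value in the last step. The constants $C$ in the lemmas do not depend on $c_0$. Definition \ref{def:filter} and the identity $u=\sum_{i\ge0}J^\top(G^\top)^iu$ give
\begin{equation}\label{eq:basic}
2\delta\|u\|_*\le\|J^\top u\|_*\le\min\{\bar a(u),2\|u\|_*\},\qquad 1\le\Gamma\le\Lambda,\qquad A_2\Lambda_0\le\Lambda .
\end{equation}
Put $\varepsilon_k=\alpha_k\tau qA\Gamma\Lambda\le c_0$. Then $\alpha_0\tau A\le1/16$ and $\tau\ge\tmix$. Each $e_k$ is a bounded random vector, so all moments below are finite.

We use two published results.

\emph{Rosenthal's inequality} \cite[Theorem 4.1]{Pinelis}. For real martingale differences $D_j$ and $r\ge2$, with $\E_{j-1}$ the conditional expectation given the past,
\begin{equation}\label{eq:ros}
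\Big[\sum_jD_j\Big]_r\le C\sqrt r\,\Big[\sum_j\E_{j-1}D_j^2\Big]_{r/2}^{1/2}+Cr\Big[\max_j|D_j|\Big]_r .
\end{equation}

\emph{Generic chaining} \cite[Theorem 3.5]{Dirksen}. Let $\mathcal{T}$ be a finite set with pseudometrics $d_1,d_2$. Suppose that $\mathbb{P}(|X_u-X_{u'}|>\sqrt s\,d_2(u,u')+s\,d_1(u,u'))\le2e^{-s}$ for all $s\ge0$ and $u,u'\in\mathcal{T}$. Then for $u_0\in\mathcal{T}$ and $r\ge1$,
\begin{equation}\label{eq:chain}
\Big[\max_u|X_u-X_{u_0}|\Big]_r\le C\Big(\gamma_2(\mathcal{T},d_2)+\gamma_1(\mathcal{T},d_1)+\max_u[X_u-X_{u_0}]_r\Big).
\end{equation}
Here $\gamma_1,\gamma_2$ are Talagrand's functionals, and we need only two facts about them. First, $\gamma_1(\mathcal{T},d_1)\le C\operatorname{diam}(\mathcal{T},d_1)\log|\mathcal{T}|$. Second, if $d_2$ is the canonical pseudometric of a centered Gaussian process, then $\gamma_2(\mathcal{T},d_2)$ is at most $C$ times the expected maximum of that process. This is the majorizing measure theorem \cite[Theorem 2.4.1]{Talagrand}.

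\subsection{Step One: Reduction to the Filtered Noise}

Call a nonnegative sequence $f_k$ \emph{slow} if $e^{\delta\st_k/2}f_k$ is non-decreasing. Sums of slow sequences are slow. Condition \ref{con:step} (1) gives $\alpha_k/\alpha_{k+1}\le1+\zeta\alpha_k\le e^{\delta\alpha_k/2}$, so $\alpha_k$ and $\sqrt{\alpha_k}$ are slow. So are $e^{-\delta\st_k/2}$ and
\[
\cE_r(k)=\max_{j\le k}\,e^{-\delta(\st_k-\st_j)/2}\,[\,\|e_j\|_c]_r .
\]

\begin{lemma}\label{le:reduce}
Let $r\ge p$. If $f$ is slow and $[\,\|z_k\|_T]_r\le f_k$ for all $k$, then $\cE_r(k)\le e^{-\delta\st_k/2}\|e_0\|_c+5f_k$ for all $k$.
\end{lemma}
\begin{proof}
By \eqref{eq:sa} and \eqref{eq:z}, the vector $v_k=e_k-z_k$ satisfies
\[
v_{k+1}=(1-\alpha_k)v_k+\alpha_k\big(\bar F(x^*+v_k+z_k)-x^*-Gz_k\big).
\]
Let $\theta_k=\alpha_kR/(1-\alpha_k\delta)\le2\alpha_kR\le1$. By \eqref{eq:filter},
\[
\|v_{k+1}\|_c\le(1-\alpha_k\delta)\big((1-\theta_k)\|v_k\|_c+\theta_k\max\{\|v_k\|_c,\|z_k\|_T\}\big).
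\]
Convexity gives $\|v_{k+1}\|_c^r\le e^{-r\delta\alpha_k}(\|v_k\|_c^r+2\alpha_kR\|z_k\|_T^r)$. Comparison with an integral shows that
\begin{equation}\label{eq:integral}
\sum_{j<k}\alpha_je^{-b(\st_k-\st_j)}\le1/b\qquad(b>0).
\end{equation}
We iterate, use $f_j\le e^{\delta(\st_k-\st_j)/2}f_k$, and apply \eqref{eq:integral} with $b=r\delta/2$. This yields
\[
\E\|v_k\|_c^r\le e^{-r\delta\st_k}\|e_0\|_c^r+\frac{4R}{r\delta}f_k^r .
\]
Since $r\ge\max\{2,\log(R/\delta)\}$, we have $(4R/(r\delta))^{1/r}\le\sqrt2\,e\le4$. As $\|z_k\|_c\le\|z_k\|_T$, it follows that $[\,\|e_k\|_c]_r\le e^{-\delta\st_k/2}\|e_0\|_c+5f_k$. The right side is slow, so it also bounds $\cE_r(k)$.
\end{proof}

\subsection{Step Two: The Weights of the Filter}

In Steps Two to Four, fix $k\ge1$. Write $\cE_r=\cE_r(k)$ and $\omega_j=e^{\delta(\st_k-\st_j)/2}\ge1$. For $j\le k$,
\begin{equation}\label{eq:omega}
\alpha_j\le\alpha_k\omega_j,\qquad[\,\|e_j\|_c]_r\le\omega_j\cE_r,\qquad\omega_i\le2\omega_j\ \text{ if } j-\tau\le i\le j.
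\end{equation}
For $j<k$, let $\Phi_j=\prod_{i=j+1}^{k-1}(I-\alpha_iJ)$. For $u\in\R^d$, let $u_j=\Phi_j^\top u$ and $\ell_j=\alpha_ju_j$. Then
\[
z_k=\sum_{j<k}\alpha_j\Phi_j\big(\xi(x_j,Y_j)+w_j+b_j\big),\qquad
\langle u,z_k\rangle=\sum_{j<k}\langle\ell_j,\xi(x_j,Y_j)+w_j+b_j\rangle .
\]

\begin{lemma}\label{le:weights}
The following bounds hold.
\begin{enumerate}[(1)]
\item The operator norm of $\Phi_j$ is at most $3\omega_j^{-4}$, and $\omega_j^3\|\ell_j\|_*\le3\alpha_k\|u\|_*$.
\item For $u\in T$, $\sum_{j<k}\omega_j^2\bar a(\ell_j)\le\Lambda$ and $\sum_{j<k}\omega_j^2\|\ell_j\|_*\le\Lambda_0$.
\item $\|\ell_{j-1}-\ell_j\|_*\le4\min\{\alpha_0\|\ell_j\|_*,\ \alpha_k\omega_j\bar a(\ell_j)\}$ for $1\le j<k$.
\item $\sum_{j<k}\ell_j^\top\Sigma\ell_j\le\alpha_k\,u^\top\Xi u$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The matrix $I-\alpha_iJ=(1-\alpha_i)I+\alpha_iG$ has norm at most $e^{-2\delta\alpha_i}$, and $e^{2\delta\alpha_j}\le3$. Now use \eqref{eq:omega}.

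(2) The seminorm $\psi(u)=\sum_{i\ge0}(1-\delta)^{-i-1}\bar a((G^\top)^iu)$ satisfies $\psi(G^\top u)=(1-\delta)\psi(u)-\bar a(u)$. Since $u_{j-1}=(1-\alpha_j)u_j+\alpha_jG^\top u_j$, we get $\psi(u_{j-1})\le e^{-\delta\alpha_j}\psi(u_j)-\bar a(\ell_j)$. Hence
\[
\omega_j^2\bar a(\ell_j)\le\omega_{j+1}^2\psi(u_j)-\omega_j^2\psi(u_{j-1}).
\]
The sum over $0\le j<k$ telescopes to at most $\psi(u)\le\Lambda$. The same argument applies with $\|\cdot\|_*$ in place of $\bar a$.

(3) We have $\ell_{j-1}-\ell_j=(\alpha_{j-1}-\alpha_j)u_j-\alpha_{j-1}J^\top\ell_j$ and $0\le\alpha_{j-1}-\alpha_j\le\zeta\alpha_{j-1}\alpha_j$. By \eqref{eq:basic}, the norm of the difference is at most $2\alpha_{j-1}\|J^\top\ell_j\|_*$. Both bounds follow from \eqref{eq:basic} and \eqref{eq:omega}.

(4) The sum equals $u^\top\Xi_ku$, where $\Xi_0=0$ and $\Xi_{j+1}=(I-\alpha_jJ)\Xi_j(I-\alpha_jJ)^\top+\alpha_j^2\Sigma$. If $\Xi_j\preceq\alpha_j\Xi$, then \eqref{eq:Xi} and $\alpha_j\le\alpha_0$ give
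\[
\Xi_{j+1}\preceq\alpha_j\big(\Xi-\alpha_j(J\Xi+\Xi J^\top-\alpha_jJ\Xi J^\top-\Sigma)\big)\preceq\alpha_j(1-\zeta\alpha_j)\Xi\preceq\alpha_{j+1}\Xi .
\]
The claim follows by induction.
\end{proof}

\subsection{Step Three: The Noise at the Fixed Point}

Let $g=\sum_{i\ge0}P^i\xi^*$, so that $g-Pg=\xi^*$. The vectors $m_{j+1}=g(Y_{j+1})-Pg(Y_j)$ are martingale differences for $\{\cG_j\}$, and
\begin{equation}\label{eq:decomp}
\xi^*(Y_j)=m_{j+1}+g(Y_j)-g(Y_{j+1}).
\end{equation}
In particular, the stationary covariance of $m_j$ is $\Sigma$. Since $\sum_id_{\rm TV}(i)\le2\tmix$,
\begin{equation}\label{eq:poisson}
\|g(y)\|_c\le4\tmix\sigma,\qquad
u^\top\Sigma u=\E_\mu\big[\langle u,g\rangle^2-\langle u,Pg\rangle^2\big]\le8\tmix\sigma^2\|u\|_*^2 .
\end{equation}

\begin{lemma}\label{le:bernstein}
Let $M(u)=\sum_{j<k}\langle\ell_j,m_{j+1}\rangle$. For every $u\in\R^d$ and $r\ge2$,
\[
[M(u)]_r\le C\sqrt{r\alpha_k\,u^\top\Xi u}+Cr\alpha_k\tau\sigma\|u\|_* .
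\]
\end{lemma}
\begin{proof}
Let $D_i$ be the sum of the terms with $i\tau\le j<(i+1)\tau$. It is $\cG_{(i+1)\tau}$-measurable and has mean zero given $\cG_{i\tau}$. Substitute \eqref{eq:decomp} and sum by parts within the block. This gives
\[
|D_i|\le\tau\sigma\max_j\|\ell_j\|_*+4\tau\sigma\Big(2\max_j\|\ell_j\|_*+\tau\max_j\|\ell_{j-1}-\ell_j\|_*\Big)\le b:=C\alpha_k\tau\sigma\|u\|_* ,
\]
by Lemma \ref{le:weights} (1), (3) and $\alpha_0\tau\le1$.

By the Markov property, $\E[D_i^2\mid\cG_{i\tau}]=f_i(Y_{i\tau})$ for a function $0\le f_i\le b^2$. By orthogonality of martingale differences and Lemma \ref{le:weights} (4),
\[
v:=\sum_i\E_\mu f_i=\sum_{j<k}\ell_j^\top\Sigma\ell_j\le\alpha_k\,u^\top\Xi u .
\]
Divide the indices $i$ into consecutive groups, ending a group as soon as its total $\sum\E_\mu f_i$ exceeds $v/r$. There are at most $r+1$ groups, and each total is at most $v/r+b^2$. For $i\ge l$, we have $\E[f_i(Y_{i\tau})\mid\cG_{l\tau}]\le\E_\mu f_i+b^22^{-(i-l)}$. Therefore, for every group $I$ and $l\in I$,
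\[
\E\Big[\sum_{i\in I,\ i\ge l}f_i(Y_{i\tau})\ \Big|\ \cG_{l\tau}\Big]\le K:=v/r+3b^2 .
\]

We now use Khas'minskii's classical argument. The sum $U_I=\sum_{i\in I}f_i(Y_{i\tau})$ satisfies
\[
U_I^n\le n!\sum_{i_1\le\dots\le i_n\text{ in }I}f_{i_1}(Y_{i_1\tau})\cdots f_{i_n}(Y_{i_n\tau}).
\]
Conditioning successively from the last index shows that the expectation of $U_I^n$, given the history at the start of the group, is at most $n!K^n$. The conditional expectation of $e^{U_I/(2K)}$ is thus at most $2$. Multiplying over the groups gives $\E\exp(\sum_IU_I/(2K))\le2^{r+1}$, and hence $[\sum_IU_I]_{r/2}\le CrK$. Finally, \eqref{eq:ros} gives $[M(u)]_r\le Cr\sqrt K+Crb\le C\sqrt{rv}+Crb$.
\end{proof}

\begin{lemma}\label{le:additive}
For $2\le r\le q$,
\[
\Big[\,\Big\|\sum_{j<k}\alpha_j\Phi_j\xi^*(Y_j)\Big\|_T\Big]_r\le C\sqrt{\alpha_k}\,\sg_r+C\alpha_k\tau\sigma(q\Gamma+\Lambda).
\]
\end{lemma}
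\begin{proof}
For $u\in T$, use \eqref{eq:decomp}, summation by parts, and Lemma \ref{le:weights} (1)--(3) to obtain
\[
\Big|\sum_{j<k}\langle\ell_j,\xi^*(Y_j)\rangle-M(u)\Big|\le4\tau\sigma(6\alpha_k\Gamma+4\alpha_k\Lambda).
\]
The map $u\mapsto M(u)$ is linear. By Lemma \ref{le:bernstein} and Markov's inequality, it satisfies the hypothesis of \eqref{eq:chain} on $\mathcal{T}=T\cup\{0\}$, with
\[
d_2(u,u')=C\sqrt{\alpha_k(u-u')^\top\Xi(u-u')},\qquad d_1(u,u')=C\alpha_k\tau\sigma\|u-u'\|_* .
\]
Thus $\gamma_2(\mathcal{T},d_2)\le C\sqrt{\alpha_k}\,\sg_r$ and $\gamma_1(\mathcal{T},d_1)\le C\alpha_k\tau\sigma\Gamma q$. Also, $\sqrt{r\,u^\top\Xi u}\le C[\langle u,Z\rangle]_r\le C\sg_r$ for $u\in T$, so Lemma \ref{le:bernstein} bounds the last term of \eqref{eq:chain} in the same way. Take $u_0=0$.
\end{proof}

\subsection{Step Four: The Remaining Noise}

\begin{lemma}\label{le:scalar}
Let $D_j$ be real martingale differences, and let $X_j\ge0$ be predictable with $[X_j]_q\le1$. Suppose that $|D_j|\le bX_j$ and $\E_{j-1}D_j^2\le v_jX_j^2$ for numbers $b,v_j$. Then $[\sum_jD_j]_q\le C(\sqrt{qv}+qb)$, where $v=\sum_jv_j$.
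\end{lemma}
\begin{proof}
By Minkowski's inequality, $[\sum_j\E_{j-1}D_j^2]_{q/2}\le v$. Also, $\E\max_j|D_j|^q\le\sum_j\E|D_j|^q\le b^{q-2}v$, and
\[
q(b^{q-2}v)^{1/q}=q^{1/q}(qb)^{1-2/q}(\sqrt{qv})^{2/q}\le2(qb+\sqrt{qv}).
\]
Apply \eqref{eq:ros}.
\end{proof}

\begin{lemma}\label{le:noise}
Let $\mathsf{n}_k=\sigma_w\sqrt{\alpha_kq\Gamma\Lambda_0}+\alpha_k\tau\sigma(q\Gamma+\Lambda)$. For $r\in\{p,q\}$,
\[
[\,\|z_k\|_T]_r\le C\big(\sqrt{\alpha_k}\,\sg_r+\mathsf{n}_k+\sqrt{\varepsilon_k}\,\cE_q+c_0\,\cE_r\big).
\]
\end{lemma}
\begin{proof}
Write $\xi^\circ(x,y)=\xi(x,y)-\xi^*(y)$. For $j\ge\tau$, let $\bar b_j=\E[\xi^\circ(x_{j-\tau},Y_j)\mid\cG_{j-\tau}]$, and split the noise as
\[
\xi(x_j,Y_j)+w_j+b_j=\xi^*(Y_j)+\underbrace{b_j+\bar b_j}_{\rm(a)}+\underbrace{w_j}_{\rm(b)}
+\underbrace{\xi^\circ(x_{j-\tau},Y_j)-\bar b_j}_{\rm(c)}+\underbrace{\xi(x_j,Y_j)-\xi(x_{j-\tau},Y_j)}_{\rm(d)} .
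\]
For $j<\tau$, set $\bar b_j=0$ and replace (c) and (d) by the single term (e) $=\xi^\circ(x_j,Y_j)$. Lemma \ref{le:additive} handles $\xi^*$. We bound (a) in norm. For (b)--(e) it suffices to bound the $q$-th moment for each fixed $u\in T$, because $[\max_{u\in T}|X_u|]_r\le e\max_{u\in T}[X_u]_q$.

\emph{Term (a).} The function $\xi^\circ(x,\cdot)$ has mean zero under $\mu$ and norm at most $2A\|x-x^*\|_c$. By the choice of $\tau$, $\|\bar b_j\|_c\le4c_0(\delta/\Gamma)\|e_{j-\tau}\|_c$. Using Lemma \ref{le:weights} (1), \eqref{eq:omega}, and \eqref{eq:integral},
\[
\Big[\,\Big\|\sum_{j<k}\alpha_j\Phi_j(b_j+\bar b_j)\Big\|_T\Big]_r\le Cc_0\delta\,\cE_r\sum_{j<k}\alpha_j\omega_j^{-3}\le Cc_0\,\cE_r .
\]

\emph{Term (b).} We have $\|w_j\|_c\le A_2\|e_j\|_c+\sigma_w$. The right side is $\cF_j$-measurable, and $[A_2\|e_j\|_c+\sigma_w]_q\le\omega_j(A_2\cE_q+\sigma_w)$. By Lemma \ref{le:weights}, $\omega_j\|\ell_j\|_*\le3\alpha_k\Gamma$ and $\sum_j\omega_j^2\|\ell_j\|_*^2\le3\alpha_k\Gamma\Lambda_0$. Lemma \ref{le:scalar} and \eqref{eq:basic} give
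\[
\Big[\sum_{j<k}\langle\ell_j,w_j\rangle\Big]_q\le C\big(\sqrt{\alpha_kq\Gamma\Lambda_0}+\alpha_kq\Gamma\big)(A_2\cE_q+\sigma_w)\le C\big(\sqrt{\varepsilon_k}\,\cE_q+\mathsf{n}_k\big).
\]

\emph{An estimate for (c) and (d).} Let $a_j=a(\ell_j,Y_j)+\E_{Y\sim\mu}a(\ell_j,Y)$. For all $x,x'$,
\[
|\langle\ell_j,\xi(x,Y_j)-\xi(x',Y_j)\rangle|\le a_j\|x-x'\|_c,\qquad 0\le a_j\le2A\|\ell_j\|_* .
\]
For $j\ge\tau$, the choice of $\tau$ and \eqref{eq:basic} give
\begin{equation}\label{eq:aj}
\E[a_j\mid\cG_{j-\tau}]\le2\bar a(\ell_j)+2\delta\|\ell_j\|_*\le3\bar a(\ell_j).
\end{equation}
Suppose that $U_j$ is $\cG_j$-measurable and $|U_j|\le a_jX_j$, where $X_j$ is $\cG_{j-\tau}$-measurable and $[X_j]_q\le\omega_j^2X$ for a number $X$. We claim that
\begin{equation}\label{eq:delay}
\Big[\sum_{\tau\le j<k}\big(U_j-\E[U_j\mid\cG_{j-\tau}]\big)\Big]_q\le C\sqrt{\varepsilon_k}\,X .
\end{equation}
Within each residue class modulo $\tau$, the summands are martingale differences. They are bounded by $4A\|\ell_j\|_*X_j$, and by \eqref{eq:aj} their conditional variances are at most $6A\|\ell_j\|_*\bar a(\ell_j)X_j^2$. By Lemma \ref{le:weights} (1), Lemma \ref{le:scalar} applies to $X_j/(\omega_j^2X)$ with
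\[
b=12A\Gamma\alpha_kX,\qquad v_j=18A\Gamma\alpha_k\,\omega_j^2\bar a(\ell_j)X^2 .
\]
We add the $\tau$ resulting bounds, and use the Cauchy--Schwarz inequality and Lemma \ref{le:weights} (2). The total is at most $C(\sqrt{\alpha_k\tau qA\Gamma\Lambda}+\alpha_k\tau qA\Gamma)X$, which proves \eqref{eq:delay}.

\emph{Term (c).} Apply \eqref{eq:delay} with $U_j=\langle\ell_j,\xi^\circ(x_{j-\tau},Y_j)\rangle$, $X_j=\|e_{j-\tau}\|_c$, and $X=2\cE_q$. The contribution is at most $C\sqrt{\varepsilon_k}\,\cE_q$.

\emph{Term (d).} Each step satisfies $\|x_{i+1}-x_i\|_c\le\alpha_i(2A\|e_i\|_c+\sigma)$. Over $\tau$ steps, the quantity $2A\|e_i\|_c+\sigma$ therefore grows by a factor of at most $(1+2A\alpha_0)^\tau\le2$. Hence
\[
\|x_j-x_{j-\tau}\|_c\le X_j:=4\tau\alpha_{j-\tau}(A\|e_{j-\tau}\|_c+\sigma).
\]
By \eqref{eq:omega}, $[X_j]_q\le\omega_j^2X$ with $X=16\alpha_k\tau(A\cE_q+\sigma)$. The contribution of (d) is at most $\sum_ja_jX_j$ in absolute value. Apply \eqref{eq:delay} with $U_j=a_jX_j$, and bound the conditional means by \eqref{eq:aj} and Lemma \ref{le:weights} (2). This gives
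\[
\Big[\sum_{\tau\le j<k}a_jX_j\Big]_q\le C(\sqrt{\varepsilon_k}+\Lambda)X\le C\varepsilon_k\cE_q+C\alpha_k\tau\sigma\Lambda .
\]

\emph{Term (e).} There are at most $\tau$ such terms. Each satisfies $[\langle\ell_j,\xi^\circ(x_j,Y_j)\rangle]_q\le2A\|\ell_j\|_*\omega_j\cE_q\le6A\Gamma\alpha_k\cE_q$. Their total is at most $C\varepsilon_k\cE_q$.
\end{proof}

\subsection{Step Five: Closing the Estimate}

Take $r=q$ in Lemma \ref{le:noise} and use $\varepsilon_k\le c_0$. The resulting bound is slow, and it also holds at $k=0$. Lemma \ref{le:reduce} gives
\[
\cE_q(k)\le e^{-\delta\st_k/2}\|e_0\|_c+C(\sqrt{\alpha_k}\,\sg_q+\mathsf{n}_k)+C\sqrt{c_0}\,\cE_q(k).
\]
For a small numerical $c_0$, the last term can be moved to the left. Multiplying by $\sqrt{\varepsilon_k}\le1$ then gives
\[
\sqrt{\varepsilon_k}\,\cE_q(k)\le C\big(e^{-\delta\st_k/2}\|e_0\|_c+\sqrt{\varepsilon_k\alpha_k}\,\sg_q+\mathsf{n}_k\big).
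\]
The right side is slow, because $\sqrt{\varepsilon_k\alpha_k}=\alpha_k\sqrt{\tau qA\Gamma\Lambda}$. Substitute it into Lemma \ref{le:noise} with $r=p$, and apply Lemma \ref{le:reduce} again:
\[
\cE_p(k)\le C\big(e^{-\delta\st_k/2}\|e_0\|_c+\sqrt{\alpha_k}\,\sg_p+\mathsf{n}_k+\sqrt{\varepsilon_k\alpha_k}\,\sg_q\big)+Cc_0\,\cE_p(k).
\]
Fix $c_0$ small enough that this last term can also be absorbed. Since $[\,\|e_k\|_c]_p\le\cE_p(k)$, the theorem follows. \qed

\section{Proofs of the Other Results of Section 2}\label{ap:cons}

\subsection{Proof of Corollary \ref{co:main}}

Let $\nu=1-\beta+\Delta\in[2\delta,1]$. In case (2), the linear part $G$, the set $T_0$, $\delta$, and $R=0$ form a filter. In cases (1) and (3), take $G=(1-\nu)G_0$, $T=(2\nu/\delta)T_0$, and $R=\delta$, with $G_0=0$ in case (1). Then
\begin{align*}
\|\bar F(x^*+v+z)-x^*-Gz\|_c
&\le\|\bar F(x^*+v)-x^*\|_c+\|\bar F(x^*+v+z)-\bar F(x^*+v)-G_0z\|_c+\nu\|z\|_c\\
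&\le(1-2\delta)\|v\|_c+2\nu\|z\|_c\le(1-\delta)\|v\|_c+\delta(\|z\|_T-\|v\|_c),
\end{align*}
so this is a filter as well.

In every case, $G$ has norm at most $1-\nu$ and $\Gamma\le4\nu/\delta$. Hence $\Lambda_0\le\Gamma/(\nu-\delta)\le8/\delta$ and $\Lambda\le24A/\delta$. It follows that
\[
\Gamma\Lambda_0\le C\Theta,\qquad\Gamma\Lambda\le CA\Theta,\qquad q\Gamma+\Lambda\le CqA\Theta .
\]
For a small $c_1$, Condition \ref{con:step} therefore holds with $p=2$.

Let $\varsigma^2=\max_{\|u\|_*\le1}u^\top\Sigma u$. Since $I-\alpha_0J$ has norm at most $1-\alpha_0\nu$, \eqref{eq:Xi} gives $u^\top\Xi u\le\varsigma^2\|u\|_*^2/(\nu-\zeta)$. By \eqref{eq:gq} and \eqref{eq:poisson}, $\sg_q^2\le Cq\Theta\varsigma^2\le Cq\Theta\tau\sigma^2$. The coefficient of $\alpha_k$ in Theorem \ref{thm:main} is thus at most $C\tau qA\Theta\sigma$.

It remains to check that $\sg_2^2\le C\mathsf{V}$. In case (1), $\Xi=\Sigma/(2-\alpha_0-\zeta)$, so $\sg_2^2\le\Gamma^2\E\|W\|_c^2$. In case (2), $\|Z\|_T\le2\|Z\|_c$. In case (3), $\varsigma^2=\max_i\Sigma_{ii}$ and $\sg_2\le\sg_q$. \qed

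\subsection{Proof of Proposition \ref{prop:euclid}}

Write $t=\tmix$, $\|\cdot\|=\|\cdot\|_2$, and $L_k=A\|e_k\|+\sigma$. Let $g(x,\cdot)=\sum_{i\ge0}P^i\xi(x,\cdot)$. It is $8tA$-Lipschitz in $x$, and $g(x^*,y)=g(y)$. The increment $U_k=(x_{k+1}-x_k)/\alpha_k$ satisfies $\|U_k\|\le L_k$ and $\|U_k-\xi^*(Y_k)-w_k\|\le A\|e_k\|$. Define
\[
\Psi_k=\|e_k\|^2+2\alpha_k\langle e_k,g(x_k,Y_k)\rangle .
\]
For a small $c_2$,
\begin{equation}\label{eq:Psi}
\big|\Psi_k-\|e_k\|^2\big|\le\tfrac14\|e_k\|^2+C(\alpha_kt\sigma)^2 .
\end{equation}
Since $\E[g(x_k,Y_{k+1})\mid\cG_k]=g(x_k,Y_k)-\xi(x_k,Y_k)$, the expected increment $\E[\Psi_{k+1}-\Psi_k]$ equals
\[
\E\big[2\alpha_k\langle e_k,\bar F(x_k)-x_k\rangle+\alpha_k^2\|U_k\|^2+2\alpha_{k+1}\langle e_{k+1},g(x_{k+1},Y_{k+1})\rangle-2\alpha_k\langle e_k,g(x_k,Y_{k+1})\rangle\big].
\]
The first term is at most $-4\delta\alpha_k\|e_k\|^2$. For the other three, use $e_{k+1}=e_k+\alpha_kU_k$, the bound $0\le\alpha_k-\alpha_{k+1}\le\alpha_k^2$, and the Lipschitz bounds above. Their sum is at most $\alpha_k^2I_k+C\alpha_k^2tAL_k(\|e_k\|+\alpha_kL_k)$, where
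\[
I_k=\|\xi^*(Y_k)+w_k\|^2+2\langle\xi^*(Y_k)+w_k,g(Y_{k+1})\rangle .
\]
Put $m_0=g(Y_0)$. Then $g(Y_k)-m_k$ is $\cF_k$-measurable for every $k$, so \eqref{eq:decomp} gives
\[
\E I_k=\E\big[\|g(Y_k)\|^2-\|Pg(Y_k)\|^2\big]+\E\|w_k\|^2+2\E\langle w_k,m_k+m_{k+1}\rangle .
\]
The function $\|g\|^2-\|Pg\|^2$ is bounded by $8t\sigma^2$ and has stationary mean $\tr\Sigma$. Also, $\|m_k\|\le8t\sigma$, $\E\|m_k\|\le\sqrt{\tr\Sigma}+Ct\sigma2^{-k/t}$, and $\|w_k\|\le\sigma_w+A\|e_k\|$. Hence
\[
\E I_k\le C\big(\tr\Sigma+\sigma_w^2+t\sigma^22^{-k/t}+tA\,\E[L_k\|e_k\|]\big).
\]
The stepsize restriction and Young's inequality give
\[
C\alpha_k^2tAL_k(\|e_k\|+\alpha_kL_k)\le\delta\alpha_k\|e_k\|^2+C'\alpha_k^3(tA\sigma)^2/\delta
\]
for a numerical constant $C'$. Combining these bounds with \eqref{eq:Psi},
\[
\E\Psi_{k+1}\le(1-2\delta\alpha_k)\E\Psi_k+C\alpha_k^2\big(\tr\Sigma+\sigma_w^2+t\sigma^22^{-k/t}\big)+C\alpha_k^3(tA\sigma)^2/\delta .
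\]
We iterate using $\prod_{j<i<k}(1-2\delta\alpha_i)\le3\omega_j^{-4}$ and $\alpha_j\le\alpha_k\omega_j$. By \eqref{eq:integral},
\[
\sum_{j<k}\alpha_j^2\omega_j^{-4}\le\frac{\alpha_k}\delta,\qquad\sum_{j<k}\alpha_j^3\omega_j^{-4}\le\frac{\alpha_k^2}\delta,\qquad\sum_{j<k}\alpha_j^2\omega_j^{-4}2^{-j/t}\le Ct\alpha_k^2 .
\]
Applying \eqref{eq:Psi} at times $0$ and $k$, with $\alpha_0^2\omega_0^{-4}\le\alpha_k^2$, completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:lower}}

The claims about $\bar F$ hold because $x\mapsto\max_ix_i$ is $1$-Lipschitz in the sup norm. Let $\nu=1-\beta+\Delta$. By induction, $x_k=(z_k,-z_k)+r_k\one$, where $z_0=0$, $r_0=0$, and
\[
z_{k+1}=(1-\alpha\nu)z_k+\alpha f(Y_k),\qquad r_{k+1}=(1-\alpha(1-\beta))r_k+\alpha\Delta\|z_k\|_\infty .
\]
Thus $\|x_k\|_\infty=\|z_k\|_\infty+r_k$. Extend the chain to a two-sided stationary sequence. The bounded vectors $z_k$ converge in law to $z_\infty=\alpha\sum_{j\ge0}(1-\alpha\nu)^jf(Y_{-j})$. Therefore
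\[
\lim_{k\to\infty}\E\|x_k\|_\infty=\Big(1+\frac\Delta{1-\beta}\Big)\E\|z_\infty\|_\infty=\frac{\nu}{1-\beta}\,\E\|z_\infty\|_\infty .
\]
Apply \eqref{eq:decomp} to $f$ and sum by parts. This gives $z_\infty/\sqrt\alpha=\sqrt\alpha\sum_{0\le j\le\alpha^{-2}}(1-\alpha\nu)^jm_{1-j}+\mathcal{O}(\sqrt\alpha)$. The increments of this martingale are $\mathcal{O}(\sqrt\alpha)$. Its predictable covariance has mean tending to $\Sigma_f/(2\nu)$, and its entries have variance $\mathcal{O}(\alpha)$ by geometric mixing. The martingale central limit theorem \cite[Corollary 3.1]{HH} shows that $z_\infty/\sqrt\alpha$ converges in law to $W/\sqrt{2\nu}$. Fatou's lemma and Jensen's inequality finish the proof. \qed

\section{Q-Learning}\label{ap:Q}

\subsection{Proof of Proposition \ref{prop:Q}}

For a function $f$ on $\cS$, let $Pf(s,a)$ and $\Var f(s,a)$ be its mean and variance under $P_a(s,\cdot)$. Let $V^*(s)=\max_aQ^*(s,a)$ and $U=1-V^*/\sH\in[0,1]$. From $V^*(s)\ge\gamma PV^*(s,a)\ge PV^*(s,a)-1$ we get $PU(s,a)\ge U(s)-1/\sH$. Hence
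\[
P(U^2)(s,a)\ge U(s)^2-2/\sH+\Var U(s,a).
\]
Define
\[
\phi(s)=4-U(s)^2,\qquad\varrho(s,a)=\tfrac12\big(1/\sH+\Var U(s,a)\big),\qquad\mathsf{w}(s,a)=\phi(s)-\varrho(s,a).
\]
Then $\phi\in[3,4]$, $\varrho\in[1/(2\sH),1]$, and $\mathsf{w}\in[2,4]$. Moreover,
\begin{equation}\label{eq:margin}
\gamma P\phi(s,a)\le P\phi(s,a)-3/\sH\le\phi(s)-2\varrho(s,a)=\mathsf{w}(s,a)-\varrho(s,a).
\end{equation}
This is a weighted-norm form of the total-variance bound of \cite{Azar}.

Take $\|Q\|_c=\max_{s,a}|Q(s,a)|/\mathsf{w}(s,a)$ and $T=\{\one_{(s,a)}/\varrho(s,a)\}$. Then $\|\cdot\|_c\le\|\cdot\|_T$ and $\Gamma=\max\mathsf{w}/\varrho\le8\sH$. Given $v$ and $z$, let $r=\max\{\|v\|_c,\|z\|_T\}$, so that $|v+z|(s,a)\le r\phi(s)$. For any $Q$, \eqref{eq:margin} gives $|\mathcal{H}(Q+v+z)-\mathcal{H}(Q)|\le r(\mathsf{w}-\varrho)$ entrywise. Consequently,
\[
|\bar F(Q+v+z)-\bar F(Q)-Gz|\le(I-N)r\mathsf{w}+Nr(\mathsf{w}-\varrho)\le(1-\delta)r\mathsf{w},
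\]
because $N(s,a)\varrho(s,a)/\mathsf{w}(s,a)\ge N_{\min}/(8\sH)=\delta$. Taking $z=0$ shows that $\bar F$ is a contraction. Taking $Q=Q^*$ gives \eqref{eq:filter} with $R=1$. The norm of $G$ is $1-N_{\min}\le1-2\delta$.

Each $F(\cdot,y)$ is $1$-Lipschitz in the sup norm, hence $2$-Lipschitz in $\|\cdot\|_c$, so $A=3$. The temporal difference at $Q^*$ lies in $[-\sH,\sH]$, so $\sigma\le\sH$. For $y=(s,a,s')$ we have $a(u,y)\le8|u(s,a)|$. Thus $\bar a(u)\le12\sum_{s,a}N(s,a)|u(s,a)|$, and
\[
\Lambda\le\max_{s,a}\frac{12N(s,a)}{\varrho(s,a)(N(s,a)-\delta)}\le48\sH .
\]
Finally, the vectors $\xi^*(Y_k)=\gamma\one_{(S_k,A_k)}(V^*(S_{k+1})-PV^*(S_k,A_k))$ are martingale differences. So $\Sigma$ is diagonal, with entries $\gamma^2\sH^2N(s,a)\Var U(s,a)$. By \eqref{eq:Xi}, for $i=(s,a)$,
\[
\Xi_{ii}=\frac{\Sigma_{ii}}{2N(i)-\alpha_0N(i)^2-\zeta}\le\sH^2\Var U(i)\le2\sH^2\varrho(i).
\]
Therefore $\Xi_{ii}/\varrho(i)^2\le4\sH^3$. \qed

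\subsection{Proof of Theorem \ref{thm:Q}}

We have $q\ge\log(1/\delta)\ge\max\{2,\log|T|\}$, so we may take $p=q$. The chain $\{Y_k\}$ satisfies $t(\varepsilon)\le1+t_S\lceil\log_2(1/\varepsilon)\rceil$, so we may take $\tau\le C\tau_Q$. Then $\tau qA\Gamma\Lambda/\delta\le Cq\tau_Q\sH^3/N_{\min}$, and $\sg_q^2\le Cq\sH^3$ by \eqref{eq:gq}. Substitute into \eqref{eq:linear}. \qed

\section{V-Trace}\label{ap:V}

\subsection{Proof of Proposition \ref{prop:V}}

Write $V^*=V_{\pi_{\bar\rho}}$ and $P_*=P_{\pi_{\bar\rho}}$. The increment $F(V,y)-V$ is $2\bar\rho\eta_+$-Lipschitz, and $|\mathrm{TD}_j(V^*)|\le\sH$. This gives the values of $A$ and $\sigma$.

\emph{The filter.} Let $\theta=D_{\min}\eta_-/\sH$, so that $\delta=\theta\cK_{\min}/4$. By \eqref{eq:G}, $J\one=\cK\Pi D\one/\sH\ge\theta\kappa$. We use only the weaker bound
\begin{equation}\label{eq:rows}
J\one\ge\theta\kappa/2 .
\end{equation}
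Since $G\ge0$, this gives $\|G\|_\infty\le1-2\delta$. As $\bar F$ is affine, \eqref{eq:filter} holds with $R=0$. It also gives $((1-\delta)I-G)\one\ge\theta\kappa/4$, and hence
\[
\sum_{i\ge0}(1-\delta)^{-i-1}G^i\kappa\le(4/\theta)\one .
\]
The updated coordinate has stationary law $\kappa$, so $\E_\mu a(u,Y)\le2\bar\rho\eta_+\langle|u|,\kappa\rangle$. By Jensen's inequality, $\|J^\top u\|_1\le\E_\mu a(u,Y)$. Therefore $\Lambda\le16\bar\rho\eta_+/\theta=16\chi\sH$.

\emph{The long-run covariance.} On a two-sided stationary trajectory, define
\[
d_j=\rho(S_j,A_j)\mathrm{TD}_j(V^*),\qquad\mathbf{t}_j=\sum_{i<n}\gamma^i\Big(\prod_{l=j-i}^{j-1}c(S_l,A_l)\Big)\one_{S_{j-i}} .
\]
The history up to $S_j$ determines $\mathbf{t}_j$. Given that history, $d_j$ has mean zero, by the Bellman equation for $\pi_{\bar\rho}$. Collecting the terms that contain each $d_j$ shows that the partial sums of $\xi^*(Y_j)$ and of $d_j\mathbf{t}_j$ differ by bounded boundary terms. Hence $\Sigma=\E[f(S_0)\mathbf{t}_0\mathbf{t}_0^\top]$, where $f(s)=\E[d_0^2\mid S_0=s]$. For $u\ge0$ we have $0\le\langle u,\mathbf{t}_0\rangle\le\eta_+\|u\|_1$, and so
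\[
u^\top\Sigma u\le\eta_+\|u\|_1\,\E[f(S_0)\langle u,\mathbf{t}_0\rangle]=\eta_+\|u\|_1\,u^\top\cK\Pi f .
\]
Use this in \eqref{eq:Xi} with $u=(I-\alpha_0J^\top)^i\one_s$, which is nonnegative and satisfies $\|u\|_1\le(1-\alpha_0\zeta)^i$. By \eqref{eq:G}, we obtain
\[
\Xi_{ss}\le2\eta_+\big[J^{-1}\cK\Pi f\big](s)=2\eta_+\big[(I-\gamma P_*)^{-1}D^{-1}f\big](s).
\]
Both the visitation probabilities and the multi-step matrix $\Pi$ have cancelled.

It remains to apply a total-variance bound, as in \cite{Azar}. For $r\in[0,1]$ and $v\in[0,\sH]$, we have $(r+\gamma v)^2\le\gamma v^2+2\sH$. Since $\rho^2\le\bar\rho\rho$, it follows that
\[
\frac{f(s)}{D(s)}\le\bar\rho\,\E_{\pi_{\bar\rho}}\big[\mathrm{TD}_0(V^*)^2\mid S_0=s\big]\le\bar\rho\Big(2\sH-\big[(I-\gamma P_*)(V^*)^2\big](s)\Big).
\]
Therefore $(I-\gamma P_*)^{-1}D^{-1}f\le2\bar\rho\sH^2\one$, and $\Xi_{ss}\le4\bar\rho\eta_+\sH^2$. \qed

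\subsection{Proof of Theorem \ref{thm:V}}

The chain $\{Y_k\}$ satisfies $t(\varepsilon)\le n+t_S\lceil\log_2(1/\varepsilon)\rceil$, and $A/\delta=16\chi\sH/\cK_{\min}$. We may thus take $\tau\le C\tau_V$, and then $\tau qA\Gamma\Lambda/\delta\le Cq\tau_V\chi^2\sH^2/\cK_{\min}$. By \eqref{eq:gq}, $\sg_q^2/\delta\le Cq\chi\sH^3/\cK_{\min}$. Substitute into \eqref{eq:linear}. \qed

\section{$n$-Step TD and TD$(\lambda)$}\label{ap:TD}

We prove Theorem \ref{thm:TD}. For $n$-step TD, we have $D=I$ and $\eta_+=\eta_-=\eta$. Thus $\chi=1$, and the claim is Theorem \ref{thm:V}.

For TD$(\lambda)$, let $\delta=\eta\cK_{\min}/(4\sH)$. Following \cite{CMSS}, we truncate the trace in the analysis. Let $n$ be the least positive integer with $(\gamma\lambda)^n\le c_0\cK_{\min}/(8\sH)$. Then $n\le C\eta\log(2\sH/\cK_{\min})$. Split the trace at time $k$ as $\mathbf{t}_k+\mathbf{r}_k$, where $\mathbf{t}_k$ contains the terms with $i<n$. The tail satisfies $\|\mathbf{r}_k\|_\infty\le(\gamma\lambda)^n\eta\le c_0\delta/2$.

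Let $Y_k=(S_{k-n+1},\dots,S_k,A_k,S_{k+1})$, with a dummy symbol at negative times. This is a finite Markov chain whose padded states are transient, and $t(\varepsilon)\le n+t_S\lceil\log_2(1/\varepsilon)\rceil$. The update has the perturbed form allowed in Theorem \ref{thm:main}, with
\[
F(V,Y_k)=V+\mathrm{TD}_k(V)\,\mathbf{t}_k,\qquad w_k=\mathrm{TD}_k(V_\pi)\,\mathbf{r}_k,\qquad b_k=\big(\mathrm{TD}_k(V_k)-\mathrm{TD}_k(V_\pi)\big)\mathbf{r}_k .
\]
Indeed, $\|b_k\|_\infty\le c_0\delta\|V_k-V_\pi\|_\infty$. The history up to $S_k$ determines $\cF_k$ and $\mathbf{r}_k$, so $\E[w_k\mid\cF_k]=0$. We may take $A_2=0$ and $\sigma_w=\delta\sH$.

By \cite[Section 3.4 and Appendix E]{CMSS}, $\bar F$ is affine with fixed point $V_\pi$. Its linear part is the nonnegative matrix \eqref{eq:G} with $D=I$, $\pi_{\bar\rho}=\pi$, and $P_c=\lambda P_\pi$. The proof of Proposition \ref{prop:V} now applies with $c\equiv\lambda$, $\rho\equiv1$, and $\eta_+=\eta_-=\eta$, for three reasons. Inequality \eqref{eq:rows} holds because $(\gamma\lambda)^n\le1/2$. The bound $\E_\mu a(u,Y)\le2\eta\langle|u|,\kappa\rangle$ holds because $a(u,Y_k)\le2\langle|u|,\mathbf{t}_k\rangle$. Lastly, $\xi^*(Y_k)=d_k\mathbf{t}_k$ exactly.

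We obtain $A=4\eta$, $\sigma\le2\eta\sH$, $\Gamma=1$, $\Lambda\le16\sH$, and $\Xi_{ss}\le4\eta\sH^2$. In addition, $\sigma_w^2\Gamma\Lambda_0\le\delta\sH^2\le\eta\sH^2$. We may take $\tau\le C\tau_{\rm TD}$, and then $\tau qA\Gamma\Lambda/\delta\le Cq\tau_{\rm TD}\sH^2/\cK_{\min}$. Substituting into \eqref{eq:linear} completes the proof. \qed

\end{document}
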